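# Stochastic Dominance Policy Improvement with Many Objectives: Which Orders Are Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of policy improvement under multivariate stochastic dominance when the number of objectives is part of the input. The task is to find a policy that dominates an incumbent and that no policy dominates by a margin $\epsilon$. Recent work adopts the $k$th-order lower-orthant relations as the tractable choice. We show that they make the task NP-hard for every $k$, even with a constant margin, one step and two actions. In contrast, for the orders generated by all increasing or all increasing concave utilities, we solve it in quasi-polynomial time, with exact dominance and no regularity assumptions. If dominance over the incumbent may fail by $\epsilon$, the lower-orthant orders split: every $k\ge2$ admits a polynomial-time approximation scheme in any dimension, while $k=1$ remains NP-hard. Under Gap-ETH, quasi-polynomial time is necessary for the utility-based orders, and our exponent for $k=2$ is optimal up to a constant factor.

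## 1 INTRODUCTION

In multi-objective reinforcement learning (MORL), a policy produces a random vector of returns. Its coordinates may measure the service received by each user of a network, or the slack in each of many safety requirements. Their number $d$ can be large, and the utility that combines them is rarely known. Stochastic dominance (SD) offers a way to proceed: replace the current policy only by one that every utility in a broad class prefers.

For $d\ge2$ there are several inequivalent choices of this class. Kaya et al. [2026] choose, for tractability, the lower-orthant orders, which compare integrated cumulative distribution functions (cdfs). Their ORDO algorithm takes dominating steps until no step with margin $\epsilon$ remains. Its analysis assumes sharpness, warm starts and an accurate solver for the worst orthant. Its smooth variant uses a grid exponential in $d$. They leave open both a better inner solver and the first-order case. We ask when the goal of ORDO can be reached efficiently by any algorithm.

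**Overview.** A *certified improvement* dominates the incumbent exactly and cannot itself be dominated with margin $\epsilon$. An *approximate improvement* may violate dominance by $\epsilon$, and must nearly match the mean return of every policy that dominates the incumbent. Both compete against all history-dependent randomized policies.

Table 1: **Complexity of policy improvement** for small fixed $\epsilon$ and input length $n$.

| Order | Certified | Approximate |
|---|---|---|
| Increasing, or increasing concave, utilities | quasi-polynomial | quasi-polynomial |
| Lower-orthant, $k\ge2$ | NP-hard | $n^{O(1/\epsilon^2)}$ |
| Lower-orthant, $k=1$ | NP-hard | NP-hard |

**Theory and algorithms.** The utility-based orders are certified by couplings, which linear programming can find. Their difficulty is the exponential number of possible returns, and we remove it by compressing the reward history. Lower-orthant dominance is hard even between two explicitly listed distributions. For $k\ge2$, however, every sizable violation is already visible on a few coordinates.

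**Contributions.**

- We prove that certified improvement is NP-hard for every lower-orthant order, and that approximate improvement is NP-hard for $k=1$ (Theorem 4.1).
- We give a quasi-polynomial algorithm for certified improvement under the utility-based orders (Theorem 5.1).
- For $k\ge2$, we give polynomial-time approximation schemes for the inner maximization of ORDO and for the whole improvement problem (Theorems 5.2 and 5.3).
- We prove lower bounds on the exponents under Gap-ETH (Theorem 6.1).

## 2 RELATED WORK

Optimization under SD constraints goes back to Dentcheva and Ruszczyński [2003]. Armbruster and Luedtke [2015] express multivariate constraints through couplings over an explicit list of scenarios, and we use constraints of that form. Haskell and Jain [2013] impose SD on occupation measures, which constrains the distribution of the per-step reward. Cen et al. [2026] use univariate non-dominatedness as a learning goal. Our closest predecessor, Kaya et al. [2026], extends that goal to vector returns.

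Röpke et al. [2023] and Cai et al. [2023] study undominated return distributions in MORL. Planning for a nonlinear function of the return usually adds the accumulated reward to the state [Pires et al., 2025]. For a single utility, Peng et al. [2025] obtain time $O(|\mathcal S|^2|\mathcal A|(dH^2/\delta)^d)$, where $H$ is the horizon and $\delta$ is a continuity parameter. We know of no earlier method for certified improvement that avoids exponential dependence on both $d$ and $H$.

Dyckerhoff et al. [1998] check orthant orders on a semilattice generated by the supports. Light [2026] obtains tractable tests by relaxing the order. Maximizing a difference of ordinary cdfs is known to be hard, in the forms of star discrepancy [Gnewuch et al., 2009] and agnostic learning of monomials [Feldman et al., 2009]. Our $k=1$ reduction is in that spirit, but must produce exact dominance in one of its two cases. Those results do not address margins for $k\ge2$.

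We borrow merge-and-reduce summaries [Chazelle and Matoušek, 1996, Bagchi et al., 2007], Maurey's sampling argument [Pisier, 1981, Lipton et al., 2003], and the idea of birthday repetition [Aaronson et al., 2014].

## 3 PRELIMINARIES

We consider a finite Markov decision process (MDP) with horizon $H$, a fixed initial state and kernels $P_t(s',r\mid s,a)$. Rewards lie in a finite set $\mathcal R\subseteq M:=[0,1]^d$, with $d\ge2$. Policies may use memory and randomness. The return of a policy $\pi$ is

$$X^\pi:=\sum_{t=1}^H\omega_tr_t\in M,\qquad \omega_t\ge0,\quad \sum_t\omega_t\le1.$$

The weights $\omega_t=(1-\gamma)\gamma^{t-1}$ give the normalization of Kaya et al. [2026] up to scale, and $\omega_t=1/H$ gives undiscounted returns.

The input lists the kernels, the weights and a Markov incumbent $\pi_0$ as binary rationals. Its length is $n$, so $H,d,|\mathcal R|+1\le n$. We write $Y:=X^{\pi_0}$ and $\mu(X):=\frac1d\sum_i\mathbb EX_i$. Accuracy parameters $\epsilon,\eta$ are reciprocals of integers at least $3$.

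Let $h_1(x,m):=\mathbf 1\{x\le m\}$, and $h_k(x,m):=\prod_i(m_i-x_i)_+^{k-1}$ for $k\ge2$. Put

$$\mathcal L_k(X,Y,m):=\mathbb Eh_k(X,m)-\mathbb Eh_k(Y,m).$$

**Definition 3.1** (Orders). For a class $\mathcal U$ of utilities, $X\succeq Y$ means $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for all $u\in\mathcal U$. We use three kinds of class.

- For $\succeq_{\rm st}$, all nondecreasing functions.
- For $\succeq_{\rm icv}$, all nondecreasing concave functions.
- For $\succeq_k$, all $u=c-\int h_k(\cdot,m)\,\nu(\mathrm dm)$, with $\nu$ a finite nonnegative measure of compact support.

Thus $X\succeq_kY$ exactly when $\mathcal L_k(X,Y,m)\le0$ for all $m\in\mathbb R^d$. Each order is transitive and invariant under a common translation. Each follows from $X\ge Y$ almost surely, and implies $\mathbb EX\ge\mathbb EY$.

Kaya et al. [2026] define a margin by $\max_{m\in M}\mathcal L_k<-\epsilon$. For $k\ge2$ this never holds, since $\mathcal L_k$ vanishes at $m=0$. We therefore measure margins in units of return.

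**Definition 3.2** (Certified improvement). A policy $\pi$ is *$\epsilon$-non-dominated* if no policy $\pi'$ has $X^{\pi'}\succeq X^\pi+\epsilon\mathbf 1$. It is a *certified $\epsilon$-improvement* if, in addition, $X^\pi\succeq Y$.

One always exists, because each step with margin $\epsilon$ raises $\mu$ by at least $\epsilon$. To measure violations on the same scale for all orders, let

$$V(X,Y):=\sup\{\mathbb Eu(Y)-\mathbb Eu(X):\ u\in\mathcal U\text{ is 1-Lipschitz on }(M,\|\cdot\|_\infty)\}.$$

We write $V_k$ when the order is $\succeq_k$. Always $V\ge0$, and $X\succeq Y$ implies $V(X,Y)=0$.

**Definition 3.3** (Approximate improvement). A policy $\pi$ is an *approximate $\epsilon$-improvement* if $V(X^\pi,Y)\le\epsilon$, and $\mu(X^\pi)\ge\mu(X^{\pi'})-\epsilon$ whenever $X^{\pi'}\succeq Y$.

Our algorithms output finite-state controllers. Our lower bounds hold even if only the first-step action distribution is requested.

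## 4 HARDNESS OF LOWER-ORTHANT DOMINANCE

**Theorem 4.1** (Hardness). *There is an absolute constant $\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, it is NP-hard to compute*

1. *a certified $\epsilon$-improvement for $\succeq_k$, for any fixed $k\ge1$;*
2. *an approximate $\epsilon$-improvement for $\succeq_1$.*

*This holds with $H=1$ and two actions. It also holds if thresholds are restricted to $m\in M$, as in Kaya et al. [2026].*

For $k\ge2$, the hard question is whether one sure reward dominates a lottery. The lottery pays on the endpoints of a random edge of a graph, and pays nothing with a very small probability. An orthant that excludes every edge encodes a vertex cover. It witnesses a violation only if that cover is small. The proof is in Appendix A.

## 5 SUDO

A *summary* is a finite automaton that reads $r_1,\dots,r_H$, possibly uses random bits, and outputs $Z\in M$. A policy may observe its state. We write $Z^\pi$ for the output under $\pi$, and $Z^0:=Z^{\pi_0}$.

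SUDO uses a deterministic summary that stores polylogarithmically many rewards and is accurate on every trajectory. A high-probability guarantee would not suffice, since exact dominance is sensitive to arbitrarily rare events.

**Algorithm 1** SUDO (**Su**mmary-based **D**ominance **O**ptimization)

1. Set $\eta=\epsilon/4$, build the summary of Lemma B.2, and compute the law of $Z^0$.
2. For $j=0,\dots,1/\eta$, decide by linear programming whether some $\pi$ has $Z^\pi\succeq Z^0+j\eta\mathbf 1$.
3. Let $j^*$ be the largest feasible index. Return its policy if $j^*\ge2$, and return $\pi_0$ otherwise.

**Theorem 5.1** (Guarantee for SUDO). *For $\succeq_{\rm st}$ and for $\succeq_{\rm icv}$, SUDO returns a certified $\epsilon$-improvement in time*

$$n^{O(\epsilon^{-2}\log d\,\log^3(H/\epsilon))}.$$

*An approximate $\epsilon$-improvement can be computed within the same bound.*

For $\succeq_{\rm st}$, the output is at least as good as the incumbent for every nondecreasing utility, including Nash welfare and the probability of meeting all targets at once. Appendix B gives the proof and extends it to dominance of all linear scalarizations.

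### 5.1 SPARSE-SUDO

We return to lower orthants, with $k\ge2$ and $\ell:=k-1$. For $\lambda\in\mathbb R^d_+$, define

$$\psi(t):=(1-t/\ell)_+^\ell,\qquad g_\lambda(x):=\prod_i\psi(\lambda_ix_i),\qquad D(\lambda):=\mathbb Eg_\lambda(X)-\mathbb Eg_\lambda(Y).$$

When $m_i=\ell/\lambda_i$, we have $h_k(x,m)=h_k(0,m)g_\lambda(x)$. Let

$$\mathcal N_\eta:=\{\lambda\in\eta\mathbb Z_+^d:0<\|\lambda\|_1\le1/\eta\},\qquad \widehat V_\eta(X,Y):=\max_{\lambda\in\mathcal N_\eta}\frac{D(\lambda)_+}{\|\lambda\|_1}.$$

Each of these tests involves at most $\eta^{-2}$ coordinates, and $|\mathcal N_\eta|\le(d+1)^{1/\eta^2}$.

**Theorem 5.2** (Few coordinates suffice). *Let $k\ge2$. For all random vectors $X,Y$ in $M$:*

1. $\widehat V_\eta(X,Y)\le V_k(X,Y)\le\widehat V_\eta(X,Y)+2\eta$.
2. *$\max_{m\in M}\mathcal L_k(X,Y,m)\le\max_{m\in M_\epsilon}\mathcal L_k(X,Y,m)+3\epsilon$, where $M_\epsilon\subseteq M$ is an explicit set, independent of $X$ and $Y$, with*
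$$|M_\epsilon|\le1+(d+1)^{2\epsilon^{-1}\ln^2(1/\epsilon)}.$$

Part 2 concerns the inner problem of ORDO in its original normalization, and replaces the exponential grid by a polynomial one. It needs no model. By Hoeffding's inequality, $O(\epsilon^{-2}\log(|M_\epsilon|/\delta))$ rollouts of any two policies determine the maximum within $4\epsilon$ with probability $1-\delta$. This number is logarithmic in $d$.

Sparse-SUDO uses a random summary with $O(\epsilon^{-2})$ entries. With $\eta=\epsilon/6$, it maximizes $\mu(Z^\pi)$ subject to $\widehat V_\eta(Z^\pi,Z^0)\le2\eta$.

**Theorem 5.3** (Guarantee for Sparse-SUDO). *Fix $k\ge2$. Sparse-SUDO returns an approximate $\epsilon$-improvement for $\succeq_k$ in time $n^{O(1/\epsilon^2)}$. In time $n^{O(1/\epsilon^4)}$, one can compute an approximate $\epsilon$-improvement that is also $\epsilon$-non-dominated.*

So for $k\ge2$, exact dominance over the incumbent is the only part of Definition 3.2 that must be given up. The proofs are in Appendices C and D.

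## 6 OPTIMALITY OF THE RUNNING TIMES

We use randomized Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017] in its standard bounded-occurrence form. Consider 3-CNF formulas on $N$ variables, each occurring at most $\Delta$ times. The hypothesis states that, for some constants $\Delta,\delta,\sigma>0$, no randomized $O(2^{\delta N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\sigma N$ clauses.

**Theorem 6.1** (Lower bounds). *Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small fixed $\epsilon$, even in deterministic MDPs:*

1. *For $\succeq_{\rm st}$ and $\succeq_{\rm icv}$, neither kind of $\epsilon$-improvement can be computed in time $O(n^{c\epsilon^{-2}\log d})$, or in time $n^{o(\log n)}$.*
2. *An approximate $\epsilon$-improvement cannot be computed in time $O(n^{c/\epsilon^2})$ for $\succeq_2$, or in time $O(n^{c/\epsilon})$ for $\succeq_k$ with $k\ge3$.*

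The exponent in Theorem 5.1 is therefore optimal up to the factor $\log^3(H/\epsilon)$. The exponent of Sparse-SUDO is optimal up to a constant for $k=2$. The proof is in Appendix E.

## 7 CONCLUSION

Which dominance order is tractable depends on the guarantee required. Exact improvement is NP-hard for every lower-orthant order and quasi-polynomial for the utility-based orders. With a small violation allowed, lower-orthant improvement is polynomial precisely when $k\ge2$, unless $\mathrm P=\mathrm{NP}$.

Our planning algorithms assume a known tabular model, and their exponents are too large for direct use. We leave open the exact exponent for $k\ge3$, and how much of the factor $\log^3(H/\epsilon)$ is needed.

# Supplementary Material

## A ANALYSIS OF LOWER-ORTHANT HARDNESS

We use the following result [Alimonti and Kann, 2000, Chlebík and Chlebíková, 2006]. There is a rational $\alpha\in(0,1]$ such that, given a 3-regular graph on $v$ vertices and an integer $b$, it is NP-hard to distinguish two cases:

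- *Small cover:* some vertex cover has at most $b$ vertices.
- *No small cover:* every vertex cover has more than $(1+\alpha)b$ vertices.

The minimum cover size lies in $[v/2,v]$. We may therefore assume $v/2\le b$ and $(1+\alpha)b\le v$, and also that $v$ exceeds any fixed constant. Fix a rational $\beta\in(0,1/2)$ with

$$(1-\beta)^3(1+\alpha)\ge1+3\beta.\tag{1}$$

**Lemma A.1.** *Fix $k\ge2$. In polynomial time one can construct $X,Y$ in $M=[0,1]^v$ with the following properties. If there is a small cover, then $\mathcal L_k(X,Y,m)>0$ for some $m\in M$. If there is no small cover, then $X\succeq_kY+\beta^3\mathbf 1$.*

*Proof.* Let $b':=\lfloor(1+2\beta)b\rfloor+1$ and $q:=(1-\beta)^{\ell b'}$, which has polynomial bit length. Set $X\equiv\beta^2\mathbf 1$. Let $Y=0$ with probability $q$. Otherwise let $Y=\beta\mathbf 1_{\{i,j\}}$ for a uniformly random edge $\{i,j\}$.

If some $m_i\le0$, then $h_k(\cdot,m)$ vanishes on $\mathbb R_+^v$. Otherwise put $\lambda_i=\beta/m_i$ and divide $h_k$ by $\prod_im_i^\ell$. The sure vector $\theta\beta\mathbf 1$ and the lottery $Y$ then give, respectively,

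$$A_\theta=\prod_i(1-\theta\lambda_i)_+^\ell,\qquad B=q+(1-q)B_0,\qquad B_0:=\mathbb E_{\{i,j\}}\big[(1-\lambda_i)_+^\ell(1-\lambda_j)_+^\ell\big].$$

Note that $B\ge\max\{q,B_0\}$.

Suppose $S$ is a small cover. Take $m_i=\beta$ on $S$ and $m_i=1$ elsewhere. Then $B=q$. Since $1-\beta^2\ge(1-\beta)^\beta$ and $v\le2b$,

$$A_\beta\ge(1-\beta)^{\ell b}(1-\beta^2)^{\ell v}\ge(1-\beta)^{\ell(1+2\beta)b}>q.$$

Now suppose there is no small cover. The vector $X-\beta^3\mathbf 1$ corresponds to $\theta=\beta(1-\beta)$. With $\Lambda=\|\lambda\|_1$, we have $A_\theta\le e^{-\ell\theta\Lambda}$. We show $e^{-\ell\theta\Lambda}\le B$ in three cases.

**Case $\Lambda\le v/4$.** By regularity, $\mathbb E(\lambda_i+\lambda_j)=2\Lambda/v\le1/2$. For $v\ge4/\theta$, Jensen's inequality gives

$$B_0\ge(1-2\Lambda/v)^\ell\ge e^{-4\ell\Lambda/v}\ge e^{-\ell\theta\Lambda}.$$

**Case $v/4<\Lambda\le(1-\beta)(1+\alpha)b$.** The set $\{i:\lambda_i\ge1-\beta\}$ has at most $(1+\alpha)b$ elements, so it misses one of the $3v/2$ edges. For large $v$,

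$$B_0\ge\frac{\beta^{2\ell}}{3v/2}\ge\Big(\frac{\beta^2}{2v}\Big)^\ell\ge e^{-\ell\theta v/4}\ge e^{-\ell\theta\Lambda}.$$

**Case $\Lambda>(1-\beta)(1+\alpha)b$.** For large $v$ we have $b'\le(1+3\beta)b$. By (1),

$$\theta\Lambda\ge\frac{\beta}{1-\beta}(1+3\beta)b\ge b'\ln\frac1{1-\beta}.$$

Hence $e^{-\ell\theta\Lambda}\le q$. □

**Lemma A.2.** *Let $\epsilon\le\alpha/50$. In polynomial time one can construct $X,Y$ in $M=[0,1]^{v+1}$ with the following properties. If there is a small cover, then $V_1(X,Y)\ge4\epsilon$ and $\max_{m\in M}\mathcal L_1(X,Y,m)\ge\alpha/7$. If there is no small cover, then $X\succeq_1Y+2\epsilon\mathbf 1$.*

*Proof.* Let $a:=v-(1+\alpha)b$. On $\{0,1\}^v$ define

$$P:=\sum_i\delta_{\mathbf 1_{\{i\}}},\qquad Q:=a\delta_0+\sum_{\text{edges }\{i,j\}}\delta_{\mathbf 1_{\{i,j\}}}.$$

The mass $W$ of $P+Q$ is at most $7v/2$. Add a coordinate $0$, and let

$$X^0\sim\frac{\delta_0\otimes P+\delta_1\otimes Q}W,\qquad Y^0\sim\frac{\delta_1\otimes P+\delta_0\otimes Q}W.$$

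Only binary thresholds $z$ matter for these vectors, and

$$\mathcal L_1(X^0,Y^0,z)=\frac{1-z_0}W\Big(\sum_{i=1}^vz_i-\sum_{\text{edges }\{i,j\}}z_iz_j-a\Big).\tag{2}$$

Set $X=(1-2\epsilon)X^0+2\epsilon\mathbf 1$ and $Y=(1-2\epsilon)Y^0$.

Deleting one endpoint of each edge inside $\{i\ge1:z_i=1\}$ leaves an independent set of size at least $\sum z_i-\sum z_iz_j$. With no small cover, every independent set has size below $a$. Then (2) is nonpositive, and $X\succeq_1Y+2\epsilon\mathbf 1$.

If $S$ is a small cover, let $z$ vanish exactly on $T=S\cup\{0\}$. Then (2) is at least $\alpha b/W\ge\alpha/7$. The same value is $\mathcal L_1(X,Y,m)$ for $m$ equal to $1/2$ on $T$ and $1$ elsewhere.

Finally, let $m(t)$ equal $t$ on $T$ and $1$ elsewhere. On $M$, the utility $u=1-\int_0^1h_1(\cdot,m(t))\,\mathrm dt$ equals $\max_{i\in T}x_i$, which is 1-Lipschitz. Therefore

$$V_1(X,Y)\ge\mathbb Eu(Y)-\mathbb Eu(X)\ge(1-2\epsilon)\alpha/7-2\epsilon\ge4\epsilon.\qquad\square$$

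*Proof of Theorem 4.1.* Take $\epsilon_0=\min\{\beta^3,\alpha/50\}$ and $\omega_1=1$. The incumbent action pays $Y$ and the other action pays $X$. A policy is the probability $\rho$ of the second action. Its values of $\mathcal L_k$ and $V_k$ against $Y$ are $\rho$ times those of $X$.

With a small cover, exact dominance forces $\rho=0$. With no small cover, the incumbent is not $\epsilon$-non-dominated, so a certified improvement has $\rho>0$. This proves part 1.

For part 2, a small cover forces $\rho\le1/4$. With no small cover, $G:=\mu(X)-\mu(Y)\ge2\epsilon$, and $\rho G\ge G-\epsilon$ forces $\rho\ge1/2$.

All violations above use thresholds in $M$, and all dominance claims hold for every threshold. The proof thus covers both conventions. □

## B ANALYSIS OF SUDO

**Lemma B.1** (Achievable laws). *For any summary, the laws of $Z^\pi$ form a linear image of a polytope whose description is polynomial in the sizes of the MDP and the summary. Each point of the polytope yields a policy whose only memory is the time and the summary state.*

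*Proof.* This is the occupancy-measure construction [Puterman, 1994]. The pair $y$ of MDP state and summary state evolves as an MDP with some kernel $\bar P_t$. Under any policy, the probabilities $o_t(y,a)\ge0$ satisfy the initial condition and

$$\sum_ao_{t+1}(y',a)=\sum_{y,a}o_t(y,a)\bar P_t(y'\mid y,a).$$

Conversely, playing $a$ with probability proportional to $o_t(y,a)$ reproduces any solution, by induction on $t$. The output law is linear in $o_H$. □

**Lemma B.2** (Deterministic summary). *In time $n^{O(\eta^{-2}\log d\log^3(H/\eta))}$ one can construct a deterministic summary with $\|Z^\pi-X^\pi\|_\infty\le\eta$ on every trajectory.*

*Proof.* We use merge-and-reduce. Let $J=\lceil\log_2(2H/\eta)\rceil$ and $K=\lceil2J^2\ln(2d)/\eta^2\rceil$. Keep buffers $0,\dots,J$ of reward vectors. An entry of buffer $j$ has weight $2^{j-J}$, and $Z$ is the final weighted sum.

At step $t$, insert $\lfloor2^J\omega_t\rfloor$ copies of $r_t$ into buffer $0$, one at a time. Rounding the weights causes total error at most $H2^{-J}\le\eta/2$.

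Whenever buffer $j$ reaches $2K$ entries, group them into pairs $(x_p,x_p')$. Move one entry of each pair to buffer $j+1$ and discard the other. This preserves total weight and changes the weighted sum by $2^{j-J}\sum_p\pm(x_p-x_p')$. For random signs, the sub-Gaussian maximal inequality gives

$$\mathbb E\Big\|\sum_{p=1}^K\pm(x_p-x_p')\Big\|_\infty\le\sqrt{2K\ln(2d)}.$$

We choose the best of the $2^K$ sign patterns.

Total weight is at most $1$, and weight only moves upward. Buffer $j$ is therefore halved at most $2^{J-j}/(2K)$ times, and buffer $J$ never is. Each level $j<J$ contributes error at most $\sqrt{\ln(2d)/(2K)}\le\eta/(2J)$. The total error is at most $\eta$, and there are at most $(|\mathcal R|+1)^{2K(J+1)}$ states. □

We use Strassen's theorem [Strassen, 1965, Shaked and Shanthikumar, 2007] in the following form. For finitely supported vectors:

- $Z\succeq_{\rm st}Z'$ exactly when some coupling has $Z'\le Z$ almost surely.
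- $Z\succeq_{\rm icv}Z'$ exactly when some coupling has $\mathbb E[Z'\mid Z]\le Z$ almost surely.

*Proof of Theorem 5.1.* Introduce variables $\Gamma(z,z')\ge0$ whose marginals are the laws of $Z^\pi$ and $Z^0+j\eta\mathbf 1$. For $\succeq_{\rm st}$, require $\Gamma(z,z')=0$ unless $z\ge z'$. For $\succeq_{\rm icv}$, require $\sum_{z'}\Gamma(z,z')(z-z')\ge0$ for each $z$. By Lemmas B.1 and B.2, step 2 consists of linear programs of the claimed size. Index $0$ is feasible. Comparing means shows that no index above $1/\eta$ would be.

Lemma B.2 gives, for all policies $\pi,\pi'$ and all real $t$,

$$X^{\pi'}\succeq X^\pi+t\mathbf 1\ \Longrightarrow\ Z^{\pi'}\succeq Z^\pi+(t-2\eta)\mathbf 1,\tag{3}$$

and the same implication with $X$ and $Z$ exchanged.

If $j^*\ge2$, the output satisfies $X^\pi\succeq Y+(j^*-2)\eta\mathbf 1\succeq Y$. If some $\pi'$ had $X^{\pi'}\succeq X^\pi+4\eta\mathbf 1$, then (3) would make $j^*+2$ feasible, a contradiction.

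If $j^*\le1$, the output is $\pi_0$. A policy dominating $Y+4\eta\mathbf 1$ would make index $2$ feasible, again a contradiction.

For the approximate problem, maximize $\mu(Z^\pi)$ subject to $Z^\pi\succeq Z^0-2\eta\mathbf 1$. By (3), every $\pi'$ that dominates $Y$ is feasible. So the maximizer has $\mu(X^\pi)\ge\mu(X^{\pi'})-2\eta$ and $X^\pi+\epsilon\mathbf 1\succeq Y$. A nondecreasing 1-Lipschitz $u$ satisfies $u(y)\le u(x)+\|(y-x)_+\|_\infty$ on $M$. Strassen's coupling, with Jensen's inequality in the concave case, now gives $V(X^\pi,Y)\le\epsilon$. □

*Remark* B.3 (Linear scalarizations). Certified improvement is also quasi-polynomial for the order requiring $\langle w,X\rangle$ to dominate $\langle w,Y\rangle$, in first or second order, for every probability vector $w$.

Let $\mathcal W$ be the set of averages of $\lceil\eta^{-2}\ln(2|\mathcal R|)\rceil$ basis vectors. By Hoeffding's inequality, every $w$ has a $w'\in\mathcal W$ with $|\langle w-w',r\rangle|\le\eta$ for all $r\in\mathcal R$. Hence $|\langle w,X^\pi\rangle-\langle w',Z^\pi\rangle|\le2\eta$ on every trajectory. Run SUDO with one coupling for each $w'\in\mathcal W$, with $\eta=\epsilon/6$, and with acceptance threshold $j^*\ge4$. The argument above then applies.

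## C ANALYSIS OF THE DOMINANCE VIOLATION FUNCTIONAL

Let $k\ge2$. On $\mathbb R_+$, the function $\psi$ is convex and 1-Lipschitz, takes values in $[0,1]$, and has $\psi'(0)=-1$. On $[0,1]$ it is a polynomial with $0\le\psi''\le1$. We repeatedly use

$$\Big|\prod_ia_i-\prod_ib_i\Big|\le\sum_i|a_i-b_i|\qquad(a_i,b_i\in[0,1]).\tag{4}$$

In particular,

$$|g_\lambda(x)-g_\lambda(x')|\le\sum_i\lambda_i|x_i-x_i'|\qquad(x,x'\in M).\tag{5}$$

**Lemma C.1.** $V_k(X,Y)=\sup_{\lambda\in\mathbb R_+^d\setminus\{0\}}D(\lambda)_+/\|\lambda\|_1$.

*Proof.* If all $\lambda_i>0$, the utility $-g_\lambda/\|\lambda\|_1$ is admissible by (5). So are constants. Continuity in $\lambda$ gives "$\ge$".

Conversely, thresholds with a nonpositive coordinate contribute nothing on $M$. Every admissible utility thus has the form $u=c-\int g_\lambda\,\bar\nu(\mathrm d\lambda)$ there, with $\bar\nu\ge0$. For $0<t\le1$,

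$$1\ge\frac{u(t\mathbf 1)-u(0)}t=\int\frac{1-g_\lambda(t\mathbf 1)}t\,\bar\nu(\mathrm d\lambda).$$

Fatou's lemma as $t\downarrow0$ gives $\int\|\lambda\|_1\,\mathrm d\bar\nu\le1$. Since $\mathbb Eu(Y)-\mathbb Eu(X)=\int D\,\mathrm d\bar\nu$, this proves "$\le$". □

Below, *rounding* $a\ge0$ means replacing it by a random adjacent multiple $\tilde a$ of $\eta$ with $\mathbb E\tilde a=a$. Then $\mathbb E|\tilde a-a|\le\eta/2$ and $\operatorname{Var}\tilde a\le\eta a$.

*Proof of Theorem 5.2, part 1.* The first inequality follows from Lemma C.1. For the second, round the coordinates of $\lambda$ independently. For $x\in M$ we claim

$$0\le\mathbb E\psi(\tilde\lambda_ix_i)-\psi(\lambda_ix_i)\le\eta\lambda_i.$$

The lower bound is convexity. If $\lambda_i\ge1/2$, the Lipschitz property bounds the difference by $\eta/2\le\eta\lambda_i$. If $\lambda_i<1/2$, then $\tilde\lambda_ix_i\in[0,1]$, and Taylor's theorem bounds it by $\frac12\operatorname{Var}\tilde\lambda_i\le\eta\lambda_i$.

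By independence and (4), $0\le\mathbb Eg_{\tilde\lambda}(x)-g_\lambda(x)\le\eta\|\lambda\|_1$. Consequently

$$D(\lambda)\le\mathbb ED(\tilde\lambda)+\eta\|\lambda\|_1.$$

Every outcome satisfies $D(\tilde\lambda)\le(\widehat V_\eta+\eta)\|\tilde\lambda\|_1$. This is immediate when $\tilde\lambda\in\mathcal N_\eta\cup\{0\}$. Otherwise $D(\tilde\lambda)\le1<\eta\|\tilde\lambda\|_1$. Since $\mathbb E\|\tilde\lambda\|_1=\|\lambda\|_1$, we obtain $D(\lambda)\le(\widehat V_\eta+2\eta)\|\lambda\|_1$. Apply Lemma C.1. □

*Proof of Theorem 5.2, part 2.* Write $\mathcal L(m)=\mathcal L_k(X,Y,m)$. Set $A=\ln(1/\epsilon)/\ell$ and $\eta=1/\lceil\ell\ln(1/\epsilon)/\epsilon\rceil\le\epsilon$. Define

$$M_\epsilon:=\{0\}\cup\{m\in M\cap\eta\mathbb Z^d:\|\mathbf 1-m\|_1\le A\}.$$

The size bound follows from $A/\eta\le2\epsilon^{-1}\ln^2(1/\epsilon)$. Also $\max_{M_\epsilon}\mathcal L\ge\mathcal L(0)=0$.

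If $m\in M$ has $\|\mathbf 1-m\|_1>A$, then $h_k(x,m)\le\prod_im_i^\ell\le e^{-\ell A}=\epsilon$ for $x\in M$. So $\mathcal L(m)\le\epsilon$.

For any other $m\in M$, round its coordinates independently. Then $\operatorname{Var}\tilde m_i\le\eta(1-m_i)$, because $1/\eta$ is an integer. For $x\in M$ we claim

$$0\le\mathbb Eh_k(x,\tilde m)-h_k(x,m)\le2\epsilon.$$

The lower bound follows from independence and the convexity of each factor. If $m_i-x_i\le\eta$ for some $i$, then $h_k(x,\tilde m)\le2\eta\le2\epsilon$. Otherwise each factor is a polynomial on its rounding interval, with second derivative at most $\ell^2$. Taylor's theorem and (4) then bound the difference by $\ell^2\eta A/2\le\epsilon/2$.

Thus $\mathcal L(m)\le\mathbb E\mathcal L(\tilde m)+2\epsilon$. Each outcome $\tilde m$ either lies in $M_\epsilon$ or has $\mathcal L(\tilde m)\le\epsilon$, which completes the proof. □

## D ANALYSIS OF SPARSE-SUDO

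**Lemma D.1** (Random summary). *There is a summary with $n^{O(1/\eta^2)}$ states such that $\mathbb E|Z_i^\pi-X_i^\pi|\le\eta$ for every $i$ and every policy, including policies that observe the summary.*

*Proof.* Let $K=4/\eta^2$. After $r_t$ is revealed, independently draw $N_t\in\{\lfloor K\omega_t\rfloor,\lceil K\omega_t\rceil\}$ with mean $K\omega_t$. Append $N_t$ copies of $r_t$ to a list, dropping all entries after the first $K$. Let $Z$ be the sum of the list divided by $K$.

Put $\xi_t=N_t-K\omega_t$. It is centered, has variance at most $K\omega_t$, and is independent of the past and of $r_t$. At most $|\sum_t\xi_t|$ entries are dropped, so

$$K|Z_i-X_i|\le\Big|\sum_t\xi_tr_{t,i}\Big|+\Big|\sum_t\xi_t\Big|.$$

Both sums are martingales with second moment at most $K$. Hence $\mathbb E|Z_i-X_i|\le2/\sqrt K=\eta$. □

*Proof of Theorem 5.3.* By Lemma D.1 and (5), every policy satisfies

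$$|\mu(Z^\pi)-\mu(X^\pi)|\le\eta,\qquad|\widehat V_\eta(Z^\pi,Z^0)-\widehat V_\eta(X^\pi,Y)|\le2\eta.\tag{6}$$

The quantity $\widehat V_\eta(Z^\pi,Z^0)$ is a maximum of $|\mathcal N_\eta|+1$ affine functions of the law of $Z^\pi$. By Lemma B.1, Sparse-SUDO is a linear program of size $n^{O(1/\eta^2)}$.

By (6), every $\pi'$ with $X^{\pi'}\succeq_kY$ is feasible. The output therefore has $\mu(X^\pi)\ge\mu(X^{\pi'})-2\eta$. Theorem 5.2 and (6) give $V_k(X^\pi,Y)\le6\eta=\epsilon$.

For the second claim, take $\eta=\epsilon^2/36$ and define

$$\Phi(\pi):=\mu(X^\pi)-\tfrac2\epsilon V_k(X^\pi,Y),\qquad\widehat\Phi(\pi):=\mu(Z^\pi)-\tfrac2\epsilon\widehat V_\eta(Z^\pi,Z^0).$$

Theorem 5.2 and (6) give $|\Phi-\widehat\Phi|\le\eta+8\eta/\epsilon\le\epsilon/4$. Maximizing $\widehat\Phi$ is a linear program of size $n^{O(1/\epsilon^4)}$, and its solution has $\Phi(\pi)\ge\sup\Phi-\epsilon/2$. Three conclusions follow.

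- Since $\Phi(\pi_0)\ge0$, we get $V_k(X^\pi,Y)\le\frac\epsilon2(1+\frac\epsilon2)\le\epsilon$.
- If $X^{\pi'}\succeq_kY$, then $\mu(X^{\pi'})=\Phi(\pi')\le\mu(X^\pi)+\epsilon/2$.
- If $X^{\pi'}\succeq_kX^\pi+\epsilon\mathbf 1$, then $V_k(X^{\pi'},Y)\le V_k(X^\pi,Y)$ and $\mu(X^{\pi'})\ge\mu(X^\pi)+\epsilon$. This gives $\Phi(\pi')\ge\Phi(\pi)+\epsilon$, which is impossible. □

## E ANALYSIS OF THE LOWER BOUNDS

Call a formula *far* if every assignment violates at least $\sigma N$ clauses. Implicit constants in this section depend only on the Gap-ETH constants.

**Lemma E.1.** *There is $\kappa\in(0,1)$ with the following property. Let $N$ be large, let $K$ be an integer with $8/\kappa\le K\le\sqrt N$, let $0<\tau\le\kappa/16$, and put*

$$p:=\frac\kappa{120}\exp(-64K\tau^2/\kappa).$$

*A randomized reduction, running in time $2^{O(N/K)}\operatorname{poly}(N/p)$, maps a formula to a deterministic MDP with $H=2K$, $\omega_t=1/H$ and $d=\Theta(N/p)$. With probability at least $0.9$:*

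1. *the coordinates of every return have average $1/2$;*
2. *if the formula is satisfiable, some trajectory has return $\frac12\mathbf 1$;*
3. *if it is far, every return has at least $pd/4$ coordinates at most $\frac12-\tau$.*

*Proof.* **Blocks.** Assign each clause and each variable an independent uniform label in $\mathbb Z_K$. An occurrence of a variable with label $l$ in a clause with label $j$ belongs to *cell* $(j,l)$. Let $I_{jl}$ count these occurrences.

There are at most $\Delta N$ occurrences. Each shares a clause or a variable with at most $\Delta+3$ occurrences, itself included. Any other pair falls in a common cell with probability $K^{-2}$. Since $K^2\le N$,

$$\mathbb E\sum_{j,l}I_{jl}^2\le C\frac{N^2}{K^2},\qquad C:=\Delta(\Delta+3)+\Delta^2.$$

By the Markov and Chernoff inequalities, with probability $0.95-o(1)$ this sum is at most $20CN^2/K^2$ and each label is used $O(N/K)$ times. The reduction aborts otherwise. Put $\kappa=\sigma^2/(40C)$.

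**Actions.** There is one *clause step* for each label $j$, at which the agent picks a satisfying local assignment separately for each clause with that label. There is one *variable step* for each label $l$, at which it assigns the variables with that label. Each step has $2^{O(N/K)}$ actions.

The two kinds of step give bit strings $a_{jl},b_{jl}\in\{0,1\}^{I_{jl}}$ to the occurrences in each cell. Call the cell *bad* if $a_{jl}\ne b_{jl}$.

A satisfying assignment gives a trajectory with no bad cell. If the formula is far, every trajectory has at least $\sigma N$ occurrences whose two bits disagree. By Cauchy–Schwarz, it has at least $(\sigma N)^2/\sum I_{jl}^2\ge2\kappa K^2$ bad cells. Hence, for at least a $\kappa$ fraction of shifts $z\in\mathbb Z_K$, at least $\kappa K$ of the cells $(j,j+z)$ are bad.

**Rewards.** To create one objective, draw a uniform shift $z$ and independent uniformly random functions $f_j:\{0,1\}^{I_{j,j+z}}\to\{0,1\}$. Clause step $j$ pays $f_j(a_{j,j+z})$, and variable step $j+z$ pays $1-f_j(b_{j,j+z})$. The return in this objective is

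$$\frac12+\frac1{2K}\sum_j\big(f_j(a_{j,j+z})-f_j(b_{j,j+z})\big).\tag{7}$$

Create $d_0=\lceil16(\Delta+1)N/p\rceil$ objectives independently. For each one, add its complement, which pays $1-r$ in place of $r$. Then $d=2d_0$, and properties 1 and 2 hold.

**Far formulas.** Fix a trajectory and a shift with $q\ge\kappa K$ bad cells. The sum in (7) has the law of $\operatorname{Bin}(2q,1/2)-q$. We use the bound

$$\mathbb P\big(\operatorname{Bin}(2q,1/2)\le q-t\big)\ge\tfrac1{15}e^{-8t^2/q}\qquad\text{for integers }0\le t\le q/4$$

[Matoušek and Vondrák, 2008, Proposition 7.3.2]. Take $t=\lceil2K\tau\rceil\le\kappa K/4$. Then $8t^2/q\le64K\tau^2/\kappa+2$. Including the choice of shift, (7) is at most $\frac12-\tau$ with probability at least $p$.

By Chernoff's inequality, fewer than $pd_0/2$ of the independent objectives are this low with probability at most $e^{-pd_0/8}\le e^{-(2\Delta+2)N}$. There are at most $7^{\Delta N}2^N\le e^{(2\Delta+1)N}$ trajectories. A union bound proves property 3. □

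*Proof of Theorem 6.1.* Add a first-step action *stay*, which pays $y\mathbf 1$ at that step and at all later ones, with $y=\frac12-2\epsilon$. The incumbent stays, so $Y\equiv y\mathbf 1$. Let $\rho$ be the probability that the output policy does not stay.

If the formula is satisfiable, some policy has return $Y+2\epsilon\mathbf 1$. A certified improvement then has $\rho>0$. By property 1, an approximate improvement has $y+2\epsilon\rho\ge\frac12-\epsilon$, so $\rho\ge1/2$.

For far formulas, we choose parameters below so that

$$V(X^\pi,Y)\ge4\epsilon\rho.\tag{8}$$

Then a certified improvement has $\rho=0$, and an approximate one has $\rho\le1/4$. Either output therefore decides the gap problem.

**Orders $\succeq_{\rm st}$ and $\succeq_{\rm icv}$.** Take $K=\lfloor\sqrt N\rfloor$ and $\tau=6\epsilon$. The utility $\min_ix_i$ gives (8). For fixed $\epsilon$ and large $N$, we have $\log d=O(\epsilon^2\sqrt N)$ and $\log n=O(\sqrt N)$. The two running times in part 1 become $2^{O(cN)}$ and $2^{o(N)}$. Both contradict Gap-ETH when $c$ is small.

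For the remaining orders, take $K=\lfloor\tau^{-2}\rfloor$. Then $p\ge p_0:=\frac\kappa{120}e^{-64/\kappa}$.

**Order $\succeq_2$.** Take $\tau=2\epsilon+16\epsilon/p_0$, so $K=\Theta(\epsilon^{-2})$. Apply Lemma C.1 with $\lambda=\mathbf e_i/y$ and average over $i$:

$$V_2(X^\pi,Y)\ge\frac1d\sum_i\mathbb E(y-X_i^\pi)_+\ge\rho\,\frac{p_0}4(\tau-2\epsilon)=4\epsilon\rho.$$

**Orders $\succeq_k$ with $k\ge3$.** Take $\tau^2=144\epsilon/p_0$, so $K=\Theta(1/\epsilon)$. On $[0,1]$ we have $\psi''\ge(1-1/\ell)^{\ell-1}\ge1/3$. By properties 1 and 3, every return $x$ obtained without staying satisfies

$$\frac1d\sum_i\psi(x_i)\ge\psi(\tfrac12)+\frac16\cdot\frac{p_0\tau^2}4=\psi(\tfrac12)+6\epsilon\ge\psi(y)+4\epsilon.$$

Lemma C.1 with $\lambda=\mathbf e_i$, averaged over $i$, gives (8).

In the last two cases, the hypotheses of Lemma E.1 hold for small $\epsilon$ and large $N$. Both $n$ and the reduction time are $2^{O(N/K)}$. The running times in part 2 would then decide the gap problem in time $2^{O(N/K)}+2^{O(cN)}$. This contradicts Gap-ETH when $\epsilon$ and $c$ are small. □
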